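# Sharp Stationarity and Orthogonality Rates for PLUM with Finite Newton–Schulz Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLUM optimizer trains a low-rank weight $UY^\top$ and keeps the basis $U$ nearly orthonormal without retractions or penalties. Its existing guarantee requires an almost sure bound on $Y$ and a large stabilizing constant, or *floor*, in the Newton–Schulz normalization. That floor keeps the stationarity bound at order $T^{-1/4}$ for every batch size. We determine the worst-case rate of the unmodified algorithm up to a logarithm. For noise of level $\sigma$ with a finite $p$th moment, $1<p\le2$, the stationarity and orthogonality errors together are

$$O\Big(\sigma^{\frac p{3p-2}}T^{-\frac{p-1}{3p-2}}+(\log T/T)^{1/3}\Big),$$

and no constant choice of hyperparameters improves either exponent. A bounded sublevel set of the loss replaces the assumption on the trajectory, and a slower polynomial rate holds with no boundedness assumption. At the original schedule, the required floor falls from order $T^{-1/4}$ to $T^{-1/2}\log T$, and we show that order $T^{-1/2}$ is necessary. The failure probability of the orthogonality bound falls from $O(1/T)$ to $\exp(-\Omega(T^{1/4}))$.

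## 1 Introduction

Low-rank training saves memory by storing each weight as a product of two thin factors. PLUM (Anonymous, 2026) writes $W=UY^\top$ with an orthonormal basis $U$, applies Muon (Jordan et al., 2024) to both factors, and moves $U$ by a closed-form rotation. With finitely many Newton–Schulz (NS) iterations, this rotation is inexact. The algorithm has no correction step, so the error in $U^\top U$ persists and affects later updates.

Theorem 1 of the PLUM paper gives $O(T^{-1/4})$ expected stationarity and $O(T^{-1/2})$ expected orthogonality error after $T$ steps. Two of its hypotheses limit its reach.

The first concerns the floor $\nu$ in the normalization $M/(\|M\|_F+\nu)$. With learning rate $\eta$ and momentum $1-\delta$, the theorem requires $\nu\gtrsim T\eta\delta$. Its stationarity bound contains the terms $1/(T\eta)$, $\eta/\delta$ and $\nu$. Since

$$\Big(\frac1{T\eta}\Big)^2\cdot\frac\eta\delta\cdot T\eta\delta=\frac1T,$$

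one of these terms is at least of order $T^{-1/4}$, even with exact gradients.

The second is that $\|Y_t\|_F\le R$ almost surely, with $R$ independent of $T$. This already fails for a scalar quadratic with Gaussian noise (Appendix C.3).

Our main observation is that most of the feedback in $U^\top U$ cancels over time. The noise would enter this feedback as a martingale if the NS map and the step allocation did not depend on the current sample. We show that the bias caused by this dependence is dominated by the second-order increment of a bounded potential of the momentum. These increments can be summed by telescoping and by using the descent of the loss. For fixed $R$, this replaces the floor $T\eta\delta$ by $\delta\log T$.

Our contributions all concern the unmodified algorithm.

- **A faster rate under weaker hypotheses.** We prove the rate in the abstract, in expectation and with high probability, and deduce the bound on $Y_t$ from a bounded sublevel set (Theorem 1 and Corollary 1).
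- **Convergence without boundedness.** Smoothness, a lower bound on the loss and finite variance give an $O(T^{-1/8})$ rate for the horizontal factor gradient (Corollary 2).
- **Matching lower bounds.** Both estimates of Theorem 1 are attained up to constants (Theorem 2). The floor is necessary up to a logarithm (Theorem 3).

Table 1: Comparison for batch size $B$ and single-sample variance $\sigma_1^2$. The second and third rows use the schedule $\eta\asymp T^{-3/4}$, $\delta\asymp T^{-1/2}$.

| | Anonymous (2026) | This paper |
|---|---|---|
| Best stationarity bound | order $T^{-1/4}$ for every $B$ | $(\sigma_1^2/BT)^{1/4}+(\log T/T)^{1/3}$ |
| Required floor | $T^{-1/4}$ | $T^{-1/2}\log T$ |
| Failure probability | $O(1/T)$ | $\exp(-\Omega(T^{1/4}))$ |
| Bound on $Y_t$ | assumed almost surely | proved from a bounded sublevel set |

## 2 Related Work

**Orthogonality without retractions.** The closest work is the analysis of Anonymous (2026). We reuse its Gram recursion, its stopping-time framework, and its splitting of the momentum error into noise and drift. Landing methods (Ablin & Peyré, 2022) add a step that restores feasibility. Among their Muon variants, Landom (Zeng et al., 2026) and ProLand (Zhou et al., 2026) attain stationarity $O(T^{-1/4})$ in expectation and $O(T^{-1/2})$ with exact gradients. ProLand also attains stochastic feasibility $O(T^{-3/2})$. It uses exact polar factors and pseudoinverses, and assumes almost sure upper and lower bounds on the singular values of the coefficient factor. Theorem 2 shows that no constant tuning of PLUM reaches these joint rates.

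**Low-rank training without bounded factors.** Wang et al. (2026) prove an $O(T^{-1/8})$ expected rate for jointly normalized momentum on unconstrained factors under finite variance. They bound the factors by the total path length, and Corollary 2 borrows this device.

**Normalized momentum and lower bounds.** Our descent argument follows Cutkosky & Mehta (2020). Peng et al. (2026) analyze dense Muon with finite NS. Under $p$th-moment noise, normalized momentum was studied with clipping by Cutkosky & Mehta (2021), and in expectation without clipping by Liu & Zhou (2025) and Hübler et al. (2025). The last work also obtains high-probability bounds without momentum, using the fact that a normalized step can do only bounded harm. We use the same fact. Stopping at the exit from a sublevel set appears in Li et al. (2023). Our stationarity lower bound uses the function of Carmon et al. (2020) and the oracle construction of Arjevani et al. (2023) and Zhang et al. (2020).

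## 3 Method

We recall PLUM for one block, in exact arithmetic and without weight decay. Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or a pair of matrices, and $\|\cdot\|_2$ is the spectral norm.

### 3.1 The iteration

Let $U_t\in\mathbb R^{m\times r}$, $Y_t\in\mathbb R^{n\times r}$ and $W_t=U_tY_t^\top$. Let $\widehat G_t$ estimate $G_t=\nabla f(W_t)$. Put $P_t=I-U_tU_t^\top$ and $\delta=1-\beta$, where $\beta\in[0,1)$. Start from $U_0^\top U_0=I$, $Y_0=0$, zero momenta and $\theta_{-1}=0$. The updates are

$$
\begin{aligned}
M_{U,t}&=P_t\Big[\frac{\beta M_{U,t-1}}{\cos\theta_{t-1}}+\delta\widehat G_tY_t\Big],&
M_{Y,t}&=\beta M_{Y,t-1}+\delta\widehat G_t^\top U_t,\\
U_{t+1}&=\cos\theta_t\,U_t-\sin\theta_t\,Q_{U,t},&
Y_{t+1}&=Y_t-\eta\gamma_{Y,t}Q_{Y,t},
\end{aligned}\tag{1}
$$

with $Q_{i,t}=\mathrm{NS}(M_{i,t})$ and $\theta_t=\eta\gamma_{U,t}$. For a constant $\varepsilon>0$, the step allocation is

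$$w_U=\|Y\|^2+\varepsilon,\quad w_Y=\|U\|^2+\varepsilon,\quad \rho_i=\frac{\langle M_i,Q_i\rangle}{w_i},\quad \gamma_i=\frac{\rho_i}{\max\{\rho_U,\rho_Y\}}.\tag{2}$$

Both $\gamma_i$ are zero if both momenta vanish.

A fixed NS schedule is an odd polynomial $\phi(x)=x\pi(x^2)$. As in the PLUM paper, we assume $\alpha x\le\phi(x)\le\min\{\kappa x,b\}$ on $[0,1]$, with $0<\alpha\le1$ and $b,\kappa\ge1$. For a floor $\nu>0$,

$$\mathrm{NS}(X)=XS(X),\qquad S(X)=\frac1{\|X\|+\nu}\,\pi\Big(\frac{X^\top X}{(\|X\|+\nu)^2}\Big).\tag{3}$$

Thus $\|\mathrm{NS}(X)\|_2\le b$, and the eigenvalues of $(\|X\|+\nu)S(X)$ lie in $[\alpha,\kappa]$.

### 3.2 The two sources of orthogonality error

Put $E_t=U_t^\top U_t-I$ and $X_t=\sin\theta_t\cos\theta_t\,U_t^\top Q_{U,t}$. Expanding (1) gives

$$E_{t+1}-E_t=\sin^2\theta_t\,(Q_{U,t}^\top Q_{U,t}-I-E_t)-X_t-X_t^\top.\tag{4}$$

The NS residual satisfies $\|Q_U^\top Q_U-I\|\le\Delta_b:=\sqrt r\max\{1,b^2-1\}$, so it contributes at most $\Delta_bT\eta^2$ in total. The term $X_t$ is feedback: once $E_t\ne0$, the matrix $P_t$ no longer removes the component of the momentum in $\mathrm{col}(U_t)$. The original proof bounds $\sum_t\|X_t\|$. We bound the partial sums of $X_t$ themselves.

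## 4 Theoretical Analysis

Let $\mathcal F_t$ be the history before sample $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2 (Noise).** *For some $p\in(1,2]$, we have $\mathbb E_t\widehat G_t=G_t$ and $\mathbb E_t\|\widehat G_t-G_t\|^p\le\sigma^p$.*

The original noise assumption is the case $p=2$, $\sigma=\sigma_1/\sqrt B$.

**Assumption 3 (Radius).** *For some $R\ge1$, at least one of the following holds:*

- *(a) every $W$ of rank at most $r$ with $f(W)\le f(0)+1$ has $\|W\|\le R/2$;*
- *(b) almost surely, $\|Y_t\|\le R$ for all $t\le T$.*

Every coercive loss satisfies (a) for some $R$. Case (b) is the original hypothesis, except that we allow $R$ to depend on $T$.

Let $\Pi_t$ be the orthogonal projector onto $\mathrm{col}(U_t)^\perp$. The *horizontal factor gradient* is

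$$H_t=(H_{U,t},H_{Y,t})=(\Pi_tG_tY_t,\;G_t^\top U_t).$$

It vanishes exactly when the ordinary factor gradients $G_tY_t$ and $G_t^\top U_t$ both vanish. Put $\chi=1+(R^2+2r)/\varepsilon$.

**Theorem 1 (Fixed finite NS).** *There are constants $c_0\in(0,1)$ and $C$, depending only on $r$, the NS schedule, and upper bounds for $L,\Delta,\sigma,\chi$, with the following property. Suppose that Assumptions 1–3 hold and*

$$T\eta\ge1,\quad R^2T\eta^2\le c_0\delta,\quad R\sigma\delta^{1-1/p}\,T\eta\le c_0,\quad \frac{R\delta\log T}{c_0}\le\nu\le\frac{c_0}{T\eta}.\tag{5}$$

*Then, with probability at least $1-(2r^2+5)e^{-c_0T\eta}$,*

$$\frac1T\sum_{t<T}\|H_t\|\le\frac C{T\eta},\qquad \max_{t\le T}\|E_t\|\le2\Delta_bT\eta^2,\qquad \max_{t\le T}\|Y_t\|\le R.\tag{6}$$

The proof is in Appendix B. To optimize the bound, choose

$$\mathcal B_T=\sigma^{\frac p{3p-2}}T^{-\frac{p-1}{3p-2}}+\Big(\frac{\log T}T\Big)^{1/3},\qquad \delta=\frac1{T\mathcal B_T^2},\qquad \eta=\frac{c_0^2}{RT\mathcal B_T},\tag{7}$$

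and any floor with $R\delta\log T\le c_0\nu\le R\mathcal B_T$.

**Corollary 1 (Optimized rate).** *Under Assumptions 1–3, with $R$ and $\varepsilon$ fixed, $\sigma$ bounded and $T$ large, this choice gives*

$$\frac1T\sum_{t<T}\big(\|G_tY_t\|+\|G_t^\top U_t\|\big)=O(\mathcal B_T),\qquad \max_{t\le T}\|E_t\|=O\Big(\frac1{T\mathcal B_T^2}\Big)=O(\mathcal B_T).$$

*Both bounds hold in expectation, and also with probability $1-\exp(-\Omega(1/\mathcal B_T))$.*

These are the two quantities bounded in the original theorem. For $p=2$ and fixed $\sigma>0$, we recover its rates $T^{-1/4}$ and $T^{-1/2}$. As the batch grows, the number of steps needed falls in proportion to $1/B$, until $B$ reaches $T^{1/3}$ up to logarithms.

The explicit dependence on $R$ also lets us drop Assumption 3.

**Corollary 2 (No boundedness assumption).** *Under Assumptions 1–2 alone, use (7) with $R=\mathcal B_T^{-1/2}$ and $\varepsilon=R^2$. For large $T$,*

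$$\frac1T\sum_{t<T}\|H_t\|=O(\mathcal B_T^{1/2}),\qquad \max_{t\le T}\|E_t\|=O\Big(\frac1{T\mathcal B_T}\Big),$$

*in expectation and with probability $1-\exp(-\Omega(\mathcal B_T^{-1/2}))$.*

For $p=2$ and fixed $\sigma>0$, the rates are $T^{-1/8}$ and $T^{-3/4}$. The change of measure is needed: under these assumptions alone, the ordinary factor gradients of PLUM have no polynomial rate (Appendix C.3).

For the converse, let $\mathcal P$ be the class of instances with $r=1$ and arbitrary $m,n$ that satisfy Assumptions 1, 2 and 3(a) with $L=154$, $\Delta=12$ and $R=10$.

**Theorem 2 (Optimality of the rate).** *There is $c>0$, depending only on $b$, such that for all $T\ge2$, $\sigma\in(0,1]$, $\eta\in(0,\pi/2)$, $\beta\in[0,1)$ and $\nu,\varepsilon>0$,*

$$\sup_{\mathcal P}\mathbb E\min_{t<T}\|H_t\|\ge c\Big(\frac1{1+T\eta}+\sigma^{\frac p{3p-2}}T^{-\frac{p-1}{3p-2}}\Big),\qquad \sup_{\mathcal P}\mathbb E\|E_T\|\ge c\min\{1,T\eta^2\}.$$

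For every $\eta$, one of $1/(1+T\eta)$ and $\min\{1,T\eta^2\}$ is at least $T^{-1/3}/2$. The worst-case sum of the two errors of optimally tuned PLUM is therefore of order $\mathcal B_T$, up to the factor $(\log T)^{1/3}$ in its second term.

**Theorem 3 (Necessity of the floor).** *Fix $p$, the NS schedule, and $\sigma,\varepsilon,\eta_0,\delta_0>0$. Let $\eta=\eta_0T^{-(2p-1)/(3p-2)}$ and $\delta=\delta_0T^{-p/(3p-2)}$. There is $c>0$ such that, for all large $T$ and every $0<\nu\le\delta$, some instance satisfying Assumptions 1, 2 and 3(b) with $R=4$ has*

$$\mathbb P\Big(\max_{t\le T}\|E_t\|\ge c\,T\eta^2\min\{\delta/\nu,\,(T\eta)^{1/6}\}\Big)\ge c.$$

For $p=2$, every floor $\nu=o(T^{-1/2})$ therefore breaks the $O(T^{-1/2})$ orthogonality guarantee, even under the other hypotheses of the original theorem. Appendix C proves both lower bounds.

## 5 Conclusion

Cancellation in the orthogonality feedback allows PLUM to use a floor of order $(1-\beta)\log T$. This gives its optimal combined rate up to a logarithm, without assuming a bounded trajectory.

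Several questions remain. The logarithmic gaps are open, and we do not know whether Corollary 2 is sharp. Our constants depend on the NS polynomial and are not meant for practical tuning. The orthogonality lower bounds use history-dependent noise, which Assumption 2 permits, so a smaller floor may suffice for more regular noise.

# Appendix

In Appendices A and B, the symbol $\lesssim$ and the letter $C$ stand for constants with the dependence allowed in Theorem 1. Within the proof of that theorem they never depend on $c_0$, which we decrease finitely many times.

## A Auxiliary Estimates

### A.1 Sensitivity of the NS step

For elements $x,z$ of a Euclidean space, define

$$\Theta(x,z)=\frac{\|z\|^2}{\|x\|+\|z\|},\qquad\Theta(0,0)=0.$$

Fix weights with $1/\chi\le w_U/w_Y\le\chi$. For a pair $M=(M_U,M_Y)$, let $\gamma_U(M)$ be given by (2), and set

$$\Psi(M)=\frac{\sin(2\eta\gamma_U(M))}{2\eta}\,S(M_U).$$

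**Lemma 1 (Sensitivity).** *For all pairs $M,Z$,*

$$\|\Psi(M)\|_2\le\frac\kappa{\|M_U\|+\nu},\qquad \|Z\|\,\|\Psi(M+Z)-\Psi(M)\|_2\lesssim\frac{\Theta(M,Z)}\nu.$$

*Proof.* The first bound follows from (3) and $\gamma_U\le1$. It implies the second when $\|Z\|\ge\|M\|/2$. Otherwise the segment from $M$ to $M+Z$ stays at distance at least $\|M\|/2$ from zero. It thus suffices to show that $\Psi$ has local Lipschitz constant $\lesssim1/(\nu\mu)$ at any point of norm $\mu>0$.

At a matrix $X$ of norm $x$, the map $X\mapsto X/(\|X\|+\nu)$ has local Lipschitz constant at most $2/(x+\nu)$. Polynomials are Lipschitz on the unit ball, so the local constant of $S$ is $\lesssim(x+\nu)^{-2}$. Hence $g(X)=\langle X,XS(X)\rangle$ is comparable to $x^2/(x+\nu)$ and has local constant $\lesssim x/(x+\nu)$.

Now write

$$\gamma_U=\frac{g(M_U)}{\max\{g(M_U),\,(w_U/w_Y)\,g(M_Y)\}}\le1.$$

The denominator is $\gtrsim\mu^2/(\mu+\nu)$. The numerator and denominator have local constants $\lesssim\mu/(\mu+\nu)$. So $\gamma_U$ has local constant $\lesssim1/\mu$. With $x=\|M_U\|\le\mu$, the same size estimates give $\gamma_U\lesssim x/\mu$. By the product rule, the local constant of $\Psi$ is

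$$\lesssim\frac1{\mu\nu}+\frac x{\mu(x+\nu)^2}\lesssim\frac1{\mu\nu}.\qquad\square$$

### A.2 A bounded potential

The next lemma bounds $\Theta$ by a second-order increment, in the manner of the Itô–Tanaka formula. Let $\ell=\log(1+2T)$ and $\Phi(x)=\varphi(\|x\|)$, where $\varphi(0)=0$ and

$$\varphi'(y)=\begin{cases}\log(1+Ty),&0\le y\le2,\\ \ell(3-y),&2\le y\le3,\\ 0,&y\ge3.\end{cases}$$

Then $0\le\Phi\le3\ell$ and $\|\nabla\Phi\|\le\ell$.

**Lemma 2 (Potential).** *If $\|z\|\le1$, then*

$$\Theta(x,z)\le2\big[\Phi(x+z)-\Phi(x)-\langle\nabla\Phi(x),z\rangle\big]+(\ell+1)\|z\|^2+1/T.\tag{8}$$

*If $\delta\le1/4$, $y\ge0$ and $\|x'-x\|\le2\delta\|x\|+y$, then*

$$\Phi(x)-\Phi(x')\le12\ell\delta\min\{\|x\|,1\}+3\ell\min\{y,1\}.\tag{9}$$

*Proof.* The gradient of $\Phi$ is Lipschitz. At radii $y\notin\{0,2,3\}$, its Hessian has eigenvalues $\varphi''(y)$ and $\varphi'(y)/y$. Both are at least $-\ell$. For $y<2$, both are at least $1/(y+1/T)$, because $\varphi'$ is concave there.

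If $\|x\|\le1$, Taylor's formula shows that twice the bracket in (8) is at least

$$\frac{\|z\|^2}{\|x\|+\|z\|+1/T}\ge\Theta(x,z)-\frac1T.$$

If $\|x\|>1$, twice the bracket is at least $-\ell\|z\|^2$, while $\Theta(x,z)\le\|z\|^2$. This proves (8).

For (9), first shrink the radius $\|x\|$ by the factor $1-2\delta$. This lowers $\varphi$ by at most $2\ell\delta\|x\|$, and leaves it unchanged if $\|x\|\ge6$. Reducing the radius by a further $y$ lowers $\varphi$ by at most $\ell\min\{y,3\}$. $\square$

### A.3 Concentration

**Lemma 3 (Supermartingale bounds).** *Let $u>0$, and let $x_t$ be real and $\mathcal F_{t+1}$-measurable. Each conclusion below holds with probability at least $1-e^{-u}$.*

*(i) Suppose $x_t\ge0$, $x_{-1}=0$ and $\mathbb E_tx_t\le(1-q)x_{t-1}+a$, for constants $q\in(0,1]$ and $a\ge0$. Then*

$$\sum_{t<T}\min\{x_t,1\}\le2(Ta+u)/q.$$

*(ii) Suppose $\mathbb E_tx_t=0$ and $|x_t|\le\|\xi_t\|$, where $\xi_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E_t\|\xi_t\|^p\le\omega$. With $J_t=\mathbf 1\{\|\xi_t\|\le1\}$,*

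$$\max_{j\le T}\sum_{t<j}J_tx_t\le T\omega+u.$$

*Proof.* (i) Put $\psi_t=x_t/(1+x_t)$. The hypothesis gives $\mathbb E_t(1+x_t)\le(1+x_{t-1})e^{a-q\psi_{t-1}}$. By induction,

$$\mathbb E\Big[(1+x_{T-1})\exp\Big(q\sum_{t<T-1}\psi_t\Big)\Big]\le e^{Ta}.$$

Since $1+x_{T-1}\ge e^{q\psi_{T-1}}$, Markov's inequality gives $q\sum_{t<T}\psi_t\le Ta+u$ with the stated probability. Finally, $\min\{x_t,1\}\le2\psi_t$.

(ii) We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\mathbb E_t[J_tx_t]=-\mathbb E_t[(1-J_t)x_t]$. Therefore

$$\mathbb E_te^{J_tx_t}\le1+\mathbb E_t\big[(1-J_t)\|\xi_t\|+J_t\|\xi_t\|^2\big]\le1+\omega.$$

Apply Ville's maximal inequality to the supermartingale $\exp(\sum_{t<j}J_tx_t-j\omega)$. $\square$

## B Convergence with a Fixed NS Schedule

### B.1 Setup and vertical momentum

Set

$$s=T\eta,\quad u=c_0s,\quad d=2\Delta_bT\eta^2,\quad a=\sigma\delta^{1-1/p},\quad\omega=(\delta\sigma)^p=\delta a^p,\quad\Lambda=\frac\delta{R\eta}.$$

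Conditions (5) imply $\eta\le T\eta^2\le c_0\delta/R^2$. For small $c_0$, it follows that $T\ge1/\eta\ge3$ and

$$\eta\le d\le\delta/R^2,\qquad4b\eta\le\delta\le\tfrac14,\qquad s\delta\le s\nu\le c_0,\qquad s+T\omega\le\Lambda.\tag{10}$$

For the last inequality, note that $\Lambda\ge s/c_0$. Also $a\le c_0/(Rs)\le1$, so $T\omega\le T\delta a\le c_0\Lambda$. From (10) we get $\beta/\cos\eta\le1-\delta/2$.

Let $\tau$ be the smaller of $T$ and the first time at which

$$\|E_t\|>d,\qquad\|Y_t\|>R,\qquad\text{or}\qquad f(W_t)>f(0)+1.$$

The indicator $I_t=\mathbf 1\{t<\tau\}$ is $\mathcal F_t$-measurable. Assumption 1 gives $\|\nabla f\|^2\le2L(f-\inf f)$. Hence, for $t<\tau$,

$$\|G_t\|\lesssim1,\quad\|U_t\|_2\le2,\quad\|P_t\|_2\le1,\quad\|P_t-\Pi_t\|_2\le d,\quad P_t\Pi_t=\Pi_t,\quad\|H_t\|\lesssim R.$$

At these times $w_U/w_Y\in[1/\chi,\chi]$. Each factor moves by $\lesssim\eta$, and $\|W_{t+1}-W_t\|\lesssim R\eta$.

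Write $M_t=(M_{U,t},M_{Y,t})$, and define

$$\xi_t=I_t\delta(\widehat G_t-G_t),\qquad\zeta_t=(P_t\xi_tY_t,\;\xi_t^\top U_t),\qquad J_t=\mathbf 1\{\|\xi_t\|\le1\}.$$

Then $\mathbb E_t\xi_t=0$, $\mathbb E_t\|\xi_t\|^p\le\omega$ and $\|\zeta_t\|\le3R\|\xi_t\|$. The linear map $\mathcal A_t(X,X')=I_t(\beta P_tX/\cos\theta_{t-1},\,\beta X')$ has norm at most $1-\delta/2$. For $t<\tau$,

$$M_t=\bar M_t+\zeta_t,\qquad\bar M_t=\mathcal A_tM_{t-1}+\delta(P_tG_tY_t,\;G_t^\top U_t),\tag{11}$$

and $\bar M_t$ is $\mathcal F_t$-measurable.

We first control the *vertical* part of the basis momentum, meaning its component in $\mathrm{col}(U_t)$. Put

$$m_t=\|M_{U,t}\|,\qquad N_t=U_t^\top M_{U,t},\qquad V_t=\frac{\beta U_t^\top M_{U,t-1}}{\cos\theta_{t-1}}.$$

Since $U_t^\top P_t=-E_tU_t^\top$, iteration (1) gives

$$N_t=-E_t(V_t+\delta U_t^\top\widehat G_tY_t),\qquad M_{U,t}=\frac{\beta M_{U,t-1}}{\cos\theta_{t-1}}-U_tV_t+\delta P_t\widehat G_tY_t.\tag{12}$$

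Define $k_t=I_t\delta R\|\widehat G_t\|$ and $v_t=v_{t-1}/2+3dk_t$, with $v_{-1}=0$.

**Lemma 4 (Vertical momentum).** *For $t<\tau$,*

$$\|N_t\|\le b\eta m_t+v_t,\qquad\|V_t\|\le2b\eta m_{t-1}+v_{t-1},\qquad\|V_t\|\le4b(\eta m_t+v_t).$$

*With probability at least $1-e^{-u}$, we have $\sum_{t<T}\min\{v_t/R,1\}\lesssim c_0s$.*

*Proof.* We induct on $t$, with all quantities zero at $t=-1$. Let $m_t'=\beta m_{t-1}/\cos\theta_{t-1}\le m_{t-1}$. The basis update gives

$$V_t=\beta N_{t-1}-\beta\tan\theta_{t-1}\,Q_{U,t-1}^\top M_{U,t-1}.$$

By the induction hypothesis, $\|V_t\|\le2b\eta m_t'+v_{t-1}$, which proves the second bound.

By (12), $m_t'\le m_t+2\|V_t\|+k_t$. Substituting this and using $4b\eta\le1/2$ gives

$$\|V_t\|\le4b\eta(m_t+k_t)+2v_{t-1}.$$

The third bound follows because $\eta\le d$. Since $d\le1/4$, (12) then gives $\|N_t\|\le d(\|V_t\|+2k_t)\le b\eta m_t+v_t$, which completes the induction.

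Finally, $\mathbb E_t(v_t/R)\le v_{t-1}/(2R)+Cd\delta$, and $Td\delta=2\Delta_bs^2\delta\lesssim c_0s$. Apply Lemma 3(i). $\square$

### B.2 Momentum estimation and descent

**Lemma 5 (Momentum estimation).** *With probability at least $1-e^{-u}$,*

$$\eta\sum_{t<\tau}\min\{\|M_t-H_t\|,R\}\lesssim c_0.$$

*Proof.* Let $Z_t=\mathcal A_tZ_{t-1}+\zeta_t$ with $Z_{-1}=0$, and let $D_t=M_t-H_t-Z_t$. Then $D_0=-\beta H_0$ has norm $\lesssim1$. For $1\le t<\tau$, (11) gives

$$D_t=\mathcal A_tD_{t-1}+\mathcal A_t(H_{t-1}-H_t)+(\mathcal A_tH_t-\beta H_t)+\delta\big((P_t-\Pi_t)G_tY_t,\,0\big).$$

The map $U\mapsto U(U^\top U)^{-1}U^\top$ is Lipschitz on $\{\|U^\top U-I\|\le1/4\}$. With the step bounds and smoothness, this gives $\|H_t-H_{t-1}\|\lesssim R^2\eta$. The third term has norm $\lesssim R\eta^2$, since $P_t\Pi_t=\Pi_t$. The fourth has norm $\lesssim R\delta d$. Summing the recursion,

$$\eta\sum_{t<\tau}\|D_t\|\lesssim\frac\eta\delta+\frac{R^2T\eta^2}\delta+Rds\lesssim c_0.$$

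If $\sigma=0$, then $Z_t=0$ and we are done. Otherwise let $h(x)=\sqrt{\|x\|^2+a^2}-a$. This function is radial, convex and 1-Lipschitz. It vanishes at zero and has a $1/a$-Lipschitz gradient. Thus

$$h(x+z)-h(x)-\langle\nabla h(x),z\rangle\le\min\Big\{\frac{\|z\|^2}{2a},\,2\|z\|\Big\}\le2a^{1-p}\|z\|^p.$$

Consequently $x_t=h(Z_t/(3R))$ satisfies $\mathbb E_tx_t\le(1-\delta/2)x_{t-1}+2\delta a$. Lemma 3(i) and $\|x\|\le h(x)+a$ give

$$\eta\sum_{t<T}\min\{\|Z_t\|,R\}\le3R\eta\,(9Ta+4u/\delta)\lesssim c_0,$$

where the last step uses (5). $\square$

**Lemma 6 (Descent).** *On the events of Lemmas 4 and 5, $f(W_j)\le f(0)+1$ for every $j\le\tau$, and*

$$\eta\sum_{t<\tau}\big(\|H_t\|+\min\{\|M_t\|,R\}\big)\lesssim1.\tag{13}$$

*Proof.* Fix $t<\tau$ and omit the index where possible. The weight increment differs from $-\eta\gamma_UQ_UY^\top-\eta\gamma_YUQ_Y^\top$ by a matrix of norm $\lesssim R\eta^2$. Moreover,

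$$GY=H_U+U(U^\top U)^{-1}H_Y^\top Y,\tag{14}$$

and $\|H_Y\|\lesssim1$. Smoothness therefore gives

$$f(W_{t+1})-f(W_t)\le-\eta\sum_i\gamma_i\langle H_i,Q_i\rangle+CR\eta\|U^\top Q_U\|+CR^2\eta^2.$$

By (3), $\langle M_i,Q_i\rangle\ge\alpha\max\{\|M_i\|-\nu,0\}$. The block with $\gamma_i=1$ has inner product at least $1/\chi$ times that of either block. Hence $\sum_i\gamma_i\langle M_i,Q_i\rangle\ge c_1\|M\|-\nu$, with $c_1=\alpha/(\sqrt2\chi)$. It follows that

$$\sum_i\gamma_i\langle H_i,Q_i\rangle\ge c_1\|H\|-\nu-C\min\{\|M-H\|,R\}.$$

When the minimum equals $R$, this inequality follows directly from $\|H\|\lesssim R$ and $\|Q_i\|\lesssim1$.

Next, $U^\top Q_U=NS(M_U)$ has norm $\lesssim1$. Lemma 4 and $\nu\le R$ give

$$\|U^\top Q_U\|\lesssim\eta+\min\{v_t/\nu,1\}\le\eta+\frac R\nu\min\{v_t/R,1\}.$$

Summing over $t<j\le\tau$, we obtain

$$f(W_j)-f(0)+c_1\eta\sum_{t<j}\|H_t\|\le C\Big(s\nu+c_0+R^2T\eta^2+\frac{c_0R^2T\eta^2}\nu\Big)\le Cc_0.$$

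For small $c_0$, the right side is at most 1. The lower bound on $f$ then controls $\eta\sum_t\|H_t\|$, and Lemma 5 gives the rest of (13). $\square$

### B.3 Orthogonality control

Put $\lambda=dR/\nu$. By (5) and (10),

$$\lambda\le1,\qquad\lambda\delta\log T\le c_0d.\tag{15}$$

Two applications of Lemma 3(i) with $q=1$ show that, with probability at least $1-2e^{-u}$,

$$\sum_{t<T}\min\{\|\xi_t\|^p,1\}\le2\Lambda,\qquad\sum_{t<T}\min\{\lambda\|\xi_t\|^p,1\}\le2(\lambda\Lambda+u).\tag{16}$$

The next lemma is the main estimate. Together with Lemma 1, it bounds the total effect of the current sample on the NS map and the allocation.

**Lemma 7 (Total sensitivity).** *On the events of Lemmas 4 and 5 and of (16), outside a further event of probability at most $e^{-u}$,*

$$\sum_{t<\tau}J_t\,\Theta(\bar M_t,\zeta_t)\lesssim\frac{\delta\log T}\eta.$$

*Proof.* Let $x_t,\bar x_t,z_t$ denote $M_t,\bar M_t,\zeta_t$ divided by $3R$, so that $\|z_t\|\le\|\xi_t\|$. Apply (8) at each $t<\tau$ with $J_t=1$.

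By Lemma 3(ii), $-\sum_{t<\tau}J_t\langle\nabla\Phi(\bar x_t),z_t\rangle\le\ell\Lambda$ outside an event of probability $e^{-u}$. By (16), both $\sum_tJ_t\|z_t\|^2$ and $\sum_t(1-J_t)$ are at most $2\Lambda$. Since $0\le\Phi\le3\ell$, including the increments of $\Phi$ at times with $J_t=0$ costs at most $6\ell\Lambda$. Thus

$$
\begin{aligned}
\sum_{t<\tau}J_t\Theta(\bar x_t,z_t)&\le2\sum_{t<\tau}\big[\Phi(x_t)-\Phi(\bar x_t)\big]+C\ell\Lambda\\
&\le2\sum_{t<\tau-1}\big[\Phi(x_t)-\Phi(\bar x_{t+1})\big]+C\ell\Lambda.
\end{aligned}\tag{17}
$$

For $t+1<\tau$, the two components of $\bar M_{t+1}-M_t$ are

$$\Big(\frac\beta{\cos\theta_t}-1\Big)M_{U,t}-U_{t+1}V_{t+1}+\delta P_{t+1}G_{t+1}Y_{t+1}\qquad\text{and}\qquad\delta(H_{Y,t+1}-M_{Y,t}).$$

The second bound of Lemma 4 and $4b\eta\le\delta$ imply

$$\|\bar M_{t+1}-M_t\|\le2\delta\|M_t\|+2v_t+\delta\|H_{t+1}\|+CR\delta d.$$

By (9), the last sum in (17) is at most

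$$C\ell\sum_{t<\tau}\Big[\frac\delta R\big(\min\{\|M_t\|,R\}+\|H_t\|\big)+\min\{v_t/R,1\}+\delta d\Big].$$

By (13), Lemma 4 and $T\delta d\lesssim s$, this is $\lesssim\ell(\Lambda+s)\lesssim\ell\Lambda$. Since $\Theta$ is homogeneous of degree one, multiplying by $3R$ proves the claim. $\square$

**Lemma 8 (Orthogonality control).** *On the event of Lemma 7, outside a further event of probability at most $2r^2e^{-u}$, we have $\|E_j\|\le d$ for every $j\le\tau$.*

*Proof.* Let $\Psi_t$ be the map of Lemma 1 with the weights of step $t$, which are $\mathcal F_t$-measurable. For $t<\tau$, (12) expresses the feedback in (4) as

$$X_t=\eta N_t\Psi_t(M_t)=-\eta E_t\big(V_t+\delta H_{Y,t}^\top Y_t+U_t^\top\xi_tY_t\big)\Psi_t(M_t).$$

We separate the part in which $\Psi_t$ is evaluated before the sample is seen:

$$X_t^0=-\eta J_tE_tU_t^\top\xi_tY_t\,\Psi_t(\bar M_t).$$

Each entry of $X_t^0$ has the form $2\kappa\eta\lambda J_tx_t$, with $\mathbb E_tx_t=0$ and $|x_t|\le\|\xi_t\|$. Apply Lemma 3(ii) to each entry and to its negative. Outside an event of probability $2r^2e^{-u}$,

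$$\max_{j\le T}\Big\|\sum_{t<j}X_t^0\Big\|\lesssim\eta\lambda\Lambda\le\lambda\delta.$$

The remainder $(X_t-X_t^0)/\eta$ consists of the following terms.

- The term with $V_t$ has norm $\lesssim d(\eta+v_t/\nu)\le\eta d+v_t/R$, by Lemma 1 and the third bound of Lemma 4.
- The term with $H_{Y,t}$ has norm $\lesssim\lambda\delta\|H_t\|$.
- If $J_t=1$, the noise term has norm $\lesssim\lambda\Theta(\bar M_t,\zeta_t)$, by Lemma 1 and $\|U_t^\top\xi_t\|\le\|\zeta_t\|$.
- If $J_t=0$, the noise term has norm $\lesssim\lambda\|\xi_t\|\le\lambda\|\xi_t\|^p$.

We also have $\|X_t\|\le2b\sqrt r\,\eta$ and $\|X_t^0\|\le2\kappa\eta$, so each of these bounds may be truncated at one. Hence

$$\|X_t-X_t^0\|\lesssim\eta\Big[\eta d+\min\{v_t/R,1\}+\lambda\delta\|H_t\|+\lambda J_t\Theta(\bar M_t,\zeta_t)+\min\{\lambda\|\xi_t\|^p,1\}\Big].$$

Sum this using Lemma 4, (13), Lemma 7 and (16). With (15), we obtain

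$$\max_{j\le\tau}\Big\|\sum_{t<j}X_t\Big\|\lesssim T\eta^2d+c_0T\eta^2+\lambda\delta\log T\lesssim c_0d.$$

Summing (4) now gives, for $j\le\tau$,

$$\|E_j\|\le T\eta^2(\Delta_b+d)+Cc_0d\le d/2+Cc_0d.$$

This is at most $d$ for small $c_0$. $\square$

### B.4 Proof of Theorem 1

The events used above hold together with probability at least $1-(2r^2+5)e^{-u}$. On their intersection, Lemmas 6 and 8 give $f(W_j)\le f(0)+1$ and $\|E_j\|\le d$ for all $j\le\tau$.

Under Assumption 3(a), these imply $\|Y_j\|\le\|W_j\|/\sqrt{1-d}\le R$. Under Assumption 3(b), the same bound holds by hypothesis. None of the three exit conditions is therefore met at time $\tau$, so $\tau=T$. The stationarity bound in (6) follows from (13). $\square$

### B.5 Proofs of Corollaries 1 and 2

The choice (7) gives

$$T\eta=\frac{c_0^2}{R\mathcal B_T},\qquad R^2T\eta^2=c_0^4\delta,\qquad\sigma\delta^{1-1/p}\le\mathcal B_T,\qquad\delta\log T\le\mathcal B_T.$$

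The interval of floors is thus nonempty, and (5) holds once $R\mathcal B_T\le c_0^2$. Theorem 1 bounds the average of $\|H_t\|$ by $O(R\mathcal B_T)$ and the orthogonality error by $O(1/(R^2T\mathcal B_T^2))$.

For Corollary 1, identity (14) gives $\|G_tY_t\|+\|G_t^\top U_t\|\lesssim R\|H_t\|$ on the same event.

For Corollary 2, we have $\chi\le2+2r$, so the constants do not depend on $T$. We may take $c_0^2\le1/(b\sqrt r)$. Every trajectory then satisfies $\|Y_t\|\le b\sqrt r\,T\eta\le R$, so Assumption 3(b) holds automatically.

For the expectations, every trajectory has $\|U_t\|_2\le1+bs$ and $\|Y_t\|\le b\sqrt r\,s$. All the quantities in the corollaries are therefore $O(s^3)$. In both cases $s$ grows at least as a positive power of $T$. The failure event contributes $O(s^3e^{-c_0s})=O(1/T)$, which each bound absorbs. $\square$

## C Lower Bounds

Auxiliary symbols in this appendix are local to each subsection.

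### C.1 Proof of Theorem 2

**The hard loss.** For $x\in\mathbb R^N$, let $\mathrm{prog}_a(x)$ be the largest $i$ with $|x_i|>a$, or zero if there is none. Carmon et al. (2020) construct a function $F$ with the following properties, as stated in Arjevani et al. (2023, Lemma 2):

1. $F(0)-\inf F\le12N$, $\nabla F$ is 152-Lipschitz, and $\|\nabla F\|_\infty\le23$.
2. $\mathrm{prog}_0(\nabla F(x))\le\mathrm{prog}_{1/2}(x)+1$.
3. If $j=\mathrm{prog}_1(x)+1\le N$, then $|\partial_jF(x)|>1$.

Take $m=r=1$, $n=N$, $U_0=1$, and

$$f(W)=\frac1N\Big[F(x)+\sum_i(|x_i|-1)_+^2\Big],\qquad x=\sqrt N\,W^\top.$$

This loss satisfies Assumption 1 with $L=154$ and $\Delta=12$. If $f(W)\le f(0)+1$, the added sum is at most $13N$, so $\|W\|\le1+\sqrt{13}<5$. Thus Assumption 3(a) holds.

Here $P_t=0$ and $U_t=1$ for all $t$, so $\|H_t\|=\|G_t\|$. The iterate $W_t$ lies in the span of the earlier stochastic gradients and moves by at most $b\eta$ per step. The added sum has zero derivative in the coordinate of property 3. Therefore

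$$|x_{t,N}|\le1\quad\Longrightarrow\quad\|H_t\|>N^{-1/2}.\tag{18}$$

**The step-size term.** Use exact gradients. Let $t_i$ be the first time at which $|x_{t,i}|>1/2$, with $t_0=0$. By property 2, all coordinates beyond $i$ vanish through time $t_i$. Hence $t_{i+1}\ge t_i+1/(2b\eta\sqrt N)$, and $t_N\ge\sqrt N/(2b\eta)$. For $N=\lceil(2bT\eta)^2\rceil$, (18) gives

$$\min_{t<T}\|H_t\|\ge\frac1{1+2bT\eta}.$$

**The noise term.** Let $k_t$ be the largest index at which an earlier oracle output is nonzero, or zero if there is none. Then $G_t$ is supported on indices at most $k_t+1$. If $k_t<N$, the oracle multiplies coordinate $k_t+1$ by an independent Bernoulli$(q)$ variable divided by $q$, where $q=\min\{1,N/(4T)\}$.

This oracle is unbiased, and it is exact if $q=1$. Otherwise its noise has $p$th moment at most $2\cdot23^pN^{-p/2}(4T/N)^{p-1}$. This is at most $\sigma^p$ when

$$N=\Big\lceil C\sigma^{-\frac{2p}{3p-2}}T^{\frac{2(p-1)}{3p-2}}\Big\rceil$$

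for a large absolute constant $C$. Since $\mathbb Ek_T\le Tq\le N/4$, we have $k_T<N$ with probability at least $3/4$. On that event, (18) applies at every step. Combining the two instances proves the stationarity bound.

**Orthogonality.** Take $m=2$, $n=r=1$, $U_0=e_1$ and $f(W)=\frac12(\|W\|-1)_+^2$. For a small $g>0$, the oracle adds to the true gradient the vectors

$$ge_1\quad(t=0),\qquad g(-\beta e_1+e_2)\quad(t=1),\qquad g_tU_t^\perp\quad(t\ge2),\tag{19}$$

each multiplied by an independent fair sign. Here $U_t^\perp$ is a unit vector orthogonal to $U_t$, and $g_t\in\{g,g/2\}$ is chosen from the past.

As $g\to0$ with everything else fixed, all momenta, directions and $Y_t$ tend to zero on every sign pattern. In particular, $G_t=0$ throughout for small $g$.

With probability $1/4$, the first two signs are positive. Then $Y_1\ne0$, $M_{U,1}=\delta gY_1e_2\ne0$, and $M_{Y,t}=0$ for all $t\ge1$. At each $t\ge2$, at least one choice of $g_t$ makes $M_{U,t}\ne0$ for both signs, and we use that choice. Rule (2) then gives $\theta_t=\eta$ for $1\le t<T$. As $g\to0$,

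$$\|E_T\|\to1-\cos^{2T-2}\eta\ge1-e^{-(T-1)\eta^2}\gtrsim\min\{1,T\eta^2\}.$$

A sufficiently small $g$ completes the proof. $\square$

### C.2 Proof of Theorem 3

Implicit constants now depend on the quantities fixed in the theorem, and $T$ is large. Take $f\equiv0$, $m=2$, $n=r=1$ and $U_0=e_1$.

Multiplying $\nu$ and all oracle outputs by a common factor leaves $(U_t,Y_t)$ unchanged. A factor below one also preserves Assumption 2. We may therefore assume that $A=\delta/\nu$ lies in $[1,(T\eta)^{1/6}]$. With $h=\sigma\delta^{1-1/p}/6$,

$$T\eta\asymp h^{-1},\quad T\delta\asymp h^{-2},\quad\eta\asymp h\delta,\quad T\eta^2\asymp\delta\lesssim h^2,\quad A\lesssim h^{-1/6}.$$

**Initial steps.** Use the first two vectors in (19), followed by

$$-\frac{\beta\,\Pi_2M_{U,1}}{\delta Y_2\cos\eta},$$

each with an independent fair sign. After any negative sign, the oracle returns zero forever. The third vector has norm at most $g$.

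We work on the event, of probability $1/8$, that all three signs are positive. The third vector cancels the horizontal basis momentum. So $M_{Y,2}=0$, and both $M_{U,2}$ and $U_3$ are parallel to $e=U_2/\|U_2\|$. As $g\to0$, we have $\|U_3\|=\cos\eta\cos\theta_2+o(1)$ with $\theta_2\in\{0,\eta\}$. For small $g$, therefore,

$$U_3=(1-y_3)e,\qquad0<y_3\le2\eta^2,\qquad|Y_3|\le\eta,\qquad\|M_{U,2}\|\le h.$$

**The oracle.** Let $(\mu_t)_{t\ge2}$ be a Markov chain on $\{0,h,-h\}$ with $\mu_2=0$. It stays in place except for these transitions:

- $0\to h$, $0\to-h$ and $h\to-h$, each with probability $\delta/2$;
- $-h\to0$, called a *reset*, with probability $\delta$.

In every state, $z_t=\mu_t-\beta\mu_{t-1}$ has conditional mean zero. It satisfies $|z_t|\le2h$, and its conditional $p$th moment is at most $\delta(2h)^p+(\delta h)^p\le\delta(3h)^p$.

Write $U_t=(1-y_t)e$. For $t\ge3$, the oracle returns

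$$\widehat G_t=\frac{z_te}{\delta(1-y_t)}$$

until the first time at which $|Y_t|>3$ or $y_t>A\delta$. From that *shutdown* time on, it returns zero. Since $1-y_t\ge1/2$ before shutdown, Assumption 2 holds.

**Scalar dynamics.** Before shutdown, $M_{Y,t}=\mu_t$ and $M_{U,t}=x_te$, where

$$
\begin{aligned}
x_t&=y_t(2-y_t)\Big[\frac{\beta x_{t-1}}{\cos\theta_{t-1}}+\frac{z_tY_t}{1-y_t}\Big],\\
y_{t+1}&=y_t+(1-y_t)(1-\cos\theta_t)+\sin\theta_t\,\mathrm{NS}(x_t).
\end{aligned}\tag{20}
$$

By induction, $y_t>0$ and

$$|x_t|\le26hy_t\le26A^2h\nu\le\nu\le h/4.$$

Indeed, the bracket in (20) is at most $13h$ in absolute value. The last term in the second line is then $O(Ah^2y_t)=o(y_t)$, which preserves positivity.

If $\mu_t=\pm h$, then

$$\rho_U/\rho_Y\lesssim\frac{x_t^2}{\nu h}\lesssim A^3\delta h=o(1).$$

So $\gamma_Y=1$ and $\gamma_U\lesssim A^3\delta h$. Each such step lowers $y_t$ by at most $\eta\gamma_U\kappa|x_t|/\nu\lesssim\eta A^5\delta h^2$. Their total decrease is

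$$O(A^5h\delta)=o(\delta).\tag{21}$$

Up to shutdown, $Y_t$ therefore equals

$$\widetilde Y_t=Y_3-\frac{\eta q}h\sum_{3\le j<t}\mu_j,\qquad q=\phi\Big(\frac h{h+\nu}\Big)\in[\alpha/2,b].$$

After shutdown, or after a negative initial sign, $M_Y$ decays geometrically from size at most $h$. The remaining motion of $Y$ is at most

$$\eta\sum_{k\ge0}\min\{b,\kappa h\beta^k/\nu\}\lesssim\frac\eta\delta\log T=o(1).$$

Thus $|Y_t|\le4$ on every trajectory, which is Assumption 3(b).

**An event of constant probability.** Resets divide the chain into independent, identically distributed cycles. A cycle spends a geometric time of mean $1/\delta$ at $0$. With probability $1/2$, it then spends a geometric time of mean $2/\delta$ at $h$. It ends with a geometric time of mean $1/\delta$ at $-h$.

Cycle lengths thus have mean $3/\delta$, and they have uniformly exponential tails after multiplication by $\delta$. Since $T\delta\to\infty$, the law of large numbers shows that, with probability tending to one, there are

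- a reset in $[T/4,T/2)$,
- at least $T/20$ visits to $0$ in $[T/2,3T/4)$, and
- at least $T\delta/20$ resets in $[3T/4,T)$.

Each cycle changes $\widetilde Y$ by a centered amount of variance $\asymp\eta^2/\delta^2\asymp1/(T\delta)$. With probability tending to one, all fluctuations within cycles are $O(h\log T)$. By Donsker's theorem for triangular arrays, the paths $\widetilde Y$, with time divided by $T$, are tight. Every subsequential limit is a Brownian motion whose variance parameter lies in a fixed compact subset of $(0,\infty)$.

Such a Brownian motion stays in $(-3,3)$ on $[0,1]$ and above 1 on $[1/4,1]$ with probability bounded below. This set of paths is open. So, with probability at least a constant, the three counts hold, $|\widetilde Y_t|\le3$ for all $t\le T$, and $\widetilde Y_t\ge1$ for $t\ge T/4$. We work on this event.

**Growth of the error.** We have $\|E_t\|=y_t(2-y_t)\ge y_t$ through shutdown. If shutdown occurs by time $T$, it occurs because $y_t>A\delta$, and we are done. Suppose that it does not occur.

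At a reset with $t\ge T/4$, we have $z_t=\beta h$ and $Y_t\ge1$, so (20) gives $x_t\ge hy_t/4$. The value $x_t$ stays positive until the chain leaves $0$. During this stay $\rho_Y=0<\rho_U$, so $\theta_t=\eta$, and each step raises $y_t$ by at least $\eta^2/8$. The first two counts and (21) now give $y_t\gtrsim\delta$ for all $t\ge3T/4$.

Each reset in $[3T/4,T)$ raises $y_t$ by at least

$$\sin\eta\;\frac{\alpha x_t}{2\nu}\gtrsim\frac{\eta h\delta}\nu=\eta hA.$$

The third count and (21) yield $y_T\gtrsim T\delta\cdot\eta hA\asymp A\delta\asymp AT\eta^2$. $\square$

### C.3 The coefficient scale

Both examples have $m=n=r=1$ and $U_0=1$, so $U_t=1$ and $W_t=Y_t$.

**The almost sure bound can fail for a quadratic.** Let $f(W)=W^2/2$ with nondegenerate Gaussian noise. With positive probability, $M_{Y,t}\le-\nu$ for every $t<T$. On that event, $Y_T\ge\alpha T\eta/2$. No radius independent of $T$ can then satisfy Assumption 3(b) when $T\eta\to\infty$. Assumption 3(a) holds with $R=3$.

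**The ordinary factor gradients require a radius.** Define $f$ by

$$f'(W)=-\frac1{(e+|W|)\log^2(e+|W|)}.$$

This derivative is Lipschitz and integrable, so Assumption 1 holds. For any oracle and any $\eta\le1$, we have $|Y_t|\le bT$. Hence, for every $t\le T$,

$$\|G_tY_t\|+\|G_t^\top U_t\|=(1+|Y_t|)\,|f'(Y_t)|\ge\frac1{e\log^2(e+bT)}.$$

Corollary 1 therefore fails if Assumption 3 is omitted.
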